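# Oracle complexity of pseudomonotone variational inequalities on every bounded convex set

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many evaluations of the mapping are needed to solve a pseudomonotone variational inequality on a given bounded closed convex subset $C$ of a real Hilbert space. The answer is expressed through a geometric sequence $\delta_n(C)$, the cutting widths of $C$. For mappings with a concave modulus of continuity $\omega$, an extragradient-like method reaches a residual of order $\omega(\delta_n(C))$ with $2n$ evaluations and $n$ projections. We prove that no deterministic method does essentially better, on any $C$. Up to a factor two in the number of evaluations, the bounds agree within an absolute constant when $\omega(t)/\sqrt t$ is nonincreasing. For all other moduli, including the Lipschitz one, they agree within a factor $O(\ln n)$. On the Hilbert cube, the optimal Lipschitz rate is $1/n$ up to one logarithm. We also show that neither entropy numbers nor the sequential fat-shattering dimension can replace the cutting widths up to constants. Computations involving only $C$ are not counted.

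**Keywords** Extragradient method · Variational inequality problem · Pseudomonotone mapping · Oracle complexity · Cutting plane method

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:H\to H$. We consider the *variational inequality problem* **(VI)**:

$$\text{find } x^*\in C \text{ such that } \langle Ax^*,x-x^*\rangle\ge 0 \text{ for all } x\in C.$$

Its solution set is denoted by $VI(C,A)$.

The extragradient method of Korpelevich [7] uses two projections onto $C$ per iteration. Tseng [22] and Censor et al. [3] need only one, and Yang et al. [24] choose the stepsize without knowing the Lipschitz constant. Thong et al. [21] combined such stepsizes with a Mann type step. For a Lipschitz pseudomonotone mapping they proved strong convergence to the minimum-norm solution, provided that

$$\|Az\|\le\liminf_{j\to\infty}\|Az_j\|\quad\text{whenever } \{z_j\}\subset C,\ z_j\rightharpoonup z. \tag{1}$$

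The feasible set in their Example 1 is the Hilbert cube

$$Q=\{u\in \ell_2: |u_i|\le 1/i \text{ for all } i\ge1\}.$$

Its compactness is used only to verify weak continuity. The usual quantitative analysis ignores compactness as well. For a $\nu$-Hölder mapping it gives a best-iterate error of order $n^{-\nu/2}$, and the size of $C$ enters only through a distance (see [5]). This suggests the following question:

*For a given feasible set, what is the best rate that any method can guarantee for pseudomonotone variational inequalities?*

Let $C$ be bounded and let $\omega$ be a concave modulus of continuity. Write $\mathcal R_n(C,\omega)$ for the smallest worst-case residual that a deterministic method can reach with $n$ evaluations of $A$. Our main result, Theorem 3.2, is

$$\mathcal R_{2n}(C,\omega)\le 9\,\omega(\delta_n(C)),\qquad \mathcal R_{n-1}(C,\omega)\ge\frac1{30}\,\omega\Big(\frac{\delta_n(C)}{\ln(8n^2)}\Big).$$

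If $\omega(t)/\sqrt t$ is nonincreasing, as for Hölder exponents $\nu\le1/2$, the lower bound improves to $\frac12\omega(\delta_n(C))$. No assumption on the dimension, symmetry or interior of $C$ is made. The method behind the upper bound has a version with adaptive stepsizes, whose outputs converge strongly to the minimum-norm solution under (1).

For Lipschitz mappings we draw three consequences.

- On every bounded $C$, monotone problems can be solved more accurately than pseudomonotone ones by a factor of order $\sqrt n/(\ln n)^{3/2}$, if twenty times as many evaluations are allowed.
- On $Q$ the optimal rate is $1/n$ up to one logarithm, also for randomized methods.
- For $\beta>1$, the rate $n^{-\beta+o(1)}$ is attainable exactly when the entropy numbers of $C$ are at most $n^{1/2-\beta+o(1)}$.

Cutting planes have long been used for pseudomonotone problems in finite dimensions [6], and they are combined with extragradient steps in [1]. The closest work concerns convex and monotone problems. Bullins et al. [2] study Lipschitz convex minimization through an online game of the kind used below, and relate it to the sequential fat-shattering dimension; see also [11]. Loginov et al. [9] make extragradient cuts from Steiner points. For monotone Lipschitz mappings on the $\ell_1$ ball they obtain the optimal weak gap $n^{-2}$, up to logarithms. Our upper bound follows this line of ideas.

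The main new ingredient is the lower bound. We turn an arbitrary decreasing chain of convex sets into a pseudomonotone mapping whose values reveal the chain only gradually. This is what allows every feasible set to be treated, and it gives absolute constants for a whole range of moduli.

Section 2 contains definitions and known results. Section 3 presents the method and the complexity bounds. Section 4 estimates the widths of particular sets, and Section 5 concludes.

## 2 Preliminaries

Throughout, $C$ is nonempty, bounded, closed and convex, and $\mathbb B$ is the closed unit ball of $H$. The letter $c$ denotes positive absolute constants.

For a nonempty closed convex set $K$, the projection $P_K$ satisfies $\langle x-P_Kx,P_Kx-u\rangle\ge0$ for all $u\in K$. The mapping $I-P_K$ is nonexpansive, and it is the gradient of the convex function $\frac12\operatorname{dist}(\cdot,K)^2$. The normal cone of $C$ at $y$ is denoted by $N_C(y)$.

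A *modulus* is a continuous concave nondecreasing function $\omega$ on $[0,\infty)$ that vanishes only at $0$. For a modulus, $\omega(t)/t$ is nonincreasing.

**Definition 2.1** The class $\mathcal P(C,\omega)$ consists of all $A:H\to H$ with $VI(C,A)\ne\emptyset$ such that, for all $x,y\in H$:

(1) $\|Ax-Ay\|\le\omega(\|x-y\|)$;

(2) $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$ (*pseudomonotonicity*).

**Lemma 2.1** ([4, Lemma 2.1]) *If $A$ is continuous and pseudomonotone, then $z\in C$ solves* **(VI)** *if and only if $\langle Au,u-z\rangle\ge0$ for all $u\in C$.*

In particular $VI(C,A)$ is closed and convex. We write $x^*$ for its element of least norm.

**Definition 2.2** The *residual* of $y\in C$ is $\operatorname{res}(y)=\operatorname{dist}(0,Ay+N_C(y))$. A *method* knows $C$ and $\omega$, evaluates $A$ at adaptively chosen points of $H$, and outputs a point $y\in C$. We let $\mathcal R_n(C,\omega)$ be the infimum of $\sup_{A\in\mathcal P(C,\omega)}\operatorname{res}(y)$ over deterministic methods with at most $n$ evaluations.

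**Definition 2.3** The $n$-th *cutting width* of $C$ is

$$\delta_n(C)=\inf_{x_1\in H}\ \sup_{a_1\in\mathbb B}\cdots\inf_{x_n\in H}\ \sup_{a_n\in\mathbb B}\ \sup_{u\in C}\ \min_{k\le n}\ \langle a_k,x_k-u\rangle .$$

An *$(n,\delta)$-rule* chooses each $x_k$ from $a_1,\dots,a_{k-1}$ in such a way that every $u\in C$ satisfies $\langle a_k,x_k-u\rangle<\delta$ for some $k\le n$.

The sequence $\delta_n(C)$ is nonnegative and nonincreasing. Reading the definition from left to right gives two facts.

- If $\delta>\delta_n(C)$, an $(n,\delta)$-rule exists. Conversely, the existence of such a rule implies $\delta_n(C)\le\delta$.
- If $0<\delta<\delta_n(C)$, an opponent can answer each $x_k$ with some $a_k$ so that the sets $K_k=\{u\in C:\langle a_j,x_j-u\rangle\ge\delta \text{ for } j\le k\}$ satisfy

$$K_n\ne\emptyset,\qquad \operatorname{dist}(x_k,K_k)\ge\delta\quad(k\le n). \tag{2}$$

Taking $x_1\in C$ and $x_{k+1}=x_k-\delta a_k$ shows that $\delta_n(C)\le\operatorname{diam}(C)/\sqrt n$. Indeed, each inequality $\langle a_k,x_k-u\rangle\ge\delta$ decreases $\|x_k-u\|^2$ by at least $\delta^2$.

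**Definition 2.4** A *$\delta$-tree of depth $n$* in $C$ is a family of nonempty closed convex sets $K_b$, indexed by the binary words $b$ of length at most $n$, such that

$$K_\emptyset=C,\qquad K_{b0}\cup K_{b1}\subset K_b,\qquad \operatorname{dist}(K_{b0},K_{b1})\ge2\delta .$$

The *tree width* $\tau_n(C)$ is the supremum of all $\delta\ge0$ for which such a tree exists.

The tree width is the inverse function of the sequential fat-shattering dimension [18] of $C$, viewed as a class of linear functions on $\mathbb B$. Every point is at distance at least $\delta$ from $K_{b0}$ or from $K_{b1}$, so $\tau_n(C)\le\delta_n(C)$.

The remaining notions are needed only in Sect. 4. Let $\mathcal N(T,r)$ be the least number of closed balls of radius $r$ that cover $T$. The *entropy numbers* are $\varepsilon_n(T)=\inf\{r:\mathcal N(T,r)\le2^n\}$. Put

$$V_k(T)=\sup_{\dim E=k}\operatorname{vol}_k(P_ET)^{1/k}.$$

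For a compact set $T$ in a finite-dimensional subspace $F$, with $Z$ a standard Gaussian vector of $F$, put

$$w(T)=\mathbb E\max_{u\in T}\langle Z,u\rangle,\qquad W_\sigma(T)=(2\pi\sigma^2)^{-\dim F/2}\int_F e^{-\operatorname{dist}(x,T)^2/(2\sigma^2)}\,dx .$$

Neither quantity depends on $F$. The *Wills functional* $W_\sigma$ is subadditive under unions.

**Lemma 2.2** *The following hold in finite dimensions.*

(a) (Grünbaum's inequality, see [10]) *For a log-concave probability density, every half-space whose boundary contains the barycenter has mass between $1/e$ and $1-1/e$.*

(b) ([20]) *The centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures.*

(c) ([12], see [15]) *If $T$ is convex, then $\ln W_\sigma(T)\le w(T)/\sigma$.*

(d) (Dudley and Sudakov, see [17]) *$w(T)\le c\int_0^{\operatorname{diam}T}\sqrt{\ln\mathcal N(T,t)}\,dt$. If $T$ is $r$-separated, then $r\sqrt{\ln|T|}\le c\,w(T)$.*

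(e) ([14], see [13, Theorem 1.5 and (2.8)]) *If $T$ is an origin-symmetric convex body, then $w(T)\le c\sum_k\ln(1+k)V_k(T)$.*

(f) ([19]) *If $T\subset\mathbb R^k$ is compact and convex, then $\operatorname{vol}_k(T-T)\le4^k\operatorname{vol}_k(T)$.*

## 3 Main results

We work under the following conditions.

**Condition 1** *The set $C\subset H$ is nonempty, bounded, closed and convex.*

**Condition 2** *The mapping $A$ belongs to $\mathcal P(C,\omega)$ for some modulus $\omega$.*

**Algorithm 3.1**

**Initialization:** Take $n\ge1$, $\delta>0$, an $(n,\delta)$-rule for $C$, and $\lambda=\lambda_0>0$.

**Iterative Steps:** For $k=1,\dots,n$, obtain $x_k$ from the rule and proceed as follows.

**Step 1.** Compute
$$y_k=P_C(x_k-\lambda Ax_k),\qquad \rho_k=\max\{\|x_k-y_k\|,3\delta\}.$$
If $2\lambda\|Ax_k-Ay_k\|>\rho_k$, replace $\lambda$ by $\rho_k/(4\|Ax_k-Ay_k\|)$ and repeat this step.

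**Step 2.** Put $g_k=x_k-y_k-\lambda(Ax_k-Ay_k)$. If $\|x_k-y_k\|>3\delta$, set $a_k=g_k/\|g_k\|$. Otherwise call $k$ *short* and set $a_k=x_k/\|x_k\|$, with $a_k=0$ if $x_k=0$. Pass $a_k$ to the rule.

**Output:** A point $y$ of least norm among the $y_k$ with $k$ short.

**Remark 3.1** The algorithm does not use $\omega$. The rule depends only on $C$, but we do not claim that it can be computed efficiently for every $C$. An explicit rule is given in Lemma 4.1.

**Theorem 3.1** *Assume that Conditions 1 and 2 hold. Then Algorithm 3.1 is well defined, and Step 1 is repeated at most $\max\{0,\log_2(4\lambda_0\omega(\delta)/\delta)\}$ times in total. The output satisfies*

$$\operatorname{res}(y)\le\max\Big\{\frac{9\delta}{2\lambda_0},\,18\,\omega(\delta)\Big\},\qquad \|y\|\le\|x^*\|+4\delta .$$

*If $\lambda_0=\delta/(2\omega(\delta))$, there are no repetitions and $\operatorname{res}(y)\le9\omega(\delta)$.*

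*If (1) holds and $z_j$ are the outputs of runs with a fixed $\lambda_0$ and with $\delta\to0$, then $z_j\to x^*$ strongly.*

*Proof* **Claim 1.** *The stepsize is bounded below.* Since $\rho_k\ge\delta$, we have
$$\|Ax_k-Ay_k\|\le\omega(\rho_k)\le\rho_k\,\omega(\delta)/\delta .$$
So no reduction occurs when $\lambda\le\delta/(2\omega(\delta))$. Each reduction at least halves $\lambda$ and leaves $\lambda\ge\delta/(4\omega(\delta))$. This gives the number of repetitions.

**Claim 2.** *If $k$ is not short, then $\langle a_k,x_k-x^*\rangle>\delta$.* By the definition of $y_k$,

$$g_k/\lambda\in Ay_k+N_C(y_k). \tag{3}$$

Hence $\langle g_k,y_k-x^*\rangle\ge0$ by Lemma 2.1. When Step 1 ends, $\|g_k-(x_k-y_k)\|\le\frac12\|x_k-y_k\|$. Therefore

$$\langle g_k,x_k-y_k\rangle\ge\tfrac12\|x_k-y_k\|^2,\qquad\|g_k\|\le\tfrac32\|x_k-y_k\|. \tag{4}$$

It follows that $g_k\neq0$ and $\langle a_k,x_k-x^*\rangle\ge\frac13\|x_k-y_k\|>\delta$.

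**Claim 3.** *The output has the stated properties.* The rule provides an index $k$ with $\langle a_k,x_k-x^*\rangle<\delta$. By Claim 2 this index is short, so $\|x_k\|-\|x^*\|<\delta$ and $\|y_k\|\le\|x^*\|+4\delta$.

For every short index, $\|g_k\|\le3\delta+\frac32\delta$. By (3), $\operatorname{res}(y_k)\le9\delta/(2\lambda)$, and Claim 1 gives both residual bounds.

**Claim 4.** *Strong convergence.* We use the perturbation argument of [21, 23]. We know that $\operatorname{res}(z_j)\to0$ and $\limsup\|z_j\|\le\|x^*\|$. Let $z_j\rightharpoonup z$ along a subsequence; then $z\in C$. If $Az=0$, then $z$ is a solution. Otherwise $\liminf\|Az_j\|>0$ by (1).

Fix $u\in C$ and put $\epsilon_j=\operatorname{res}(z_j)\operatorname{diam}(C)$, so that $\langle Az_j,u-z_j\rangle\ge-\epsilon_j$. The points $u_j=u+\epsilon_jAz_j/\|Az_j\|^2$ converge to $u$ and satisfy $\langle Az_j,u_j-z_j\rangle\ge0$. Pseudomonotonicity gives $\langle Au_j,u_j-z_j\rangle\ge0$, and in the limit $\langle Au,u-z\rangle\ge0$. So $z$ is a solution by Lemma 2.1.

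Since $\|z\|\le\|x^*\|$, we get $z=x^*$. Thus $z_j\rightharpoonup x^*$ and $\|z_j\|\to\|x^*\|$, which implies $z_j\to x^*$. □

We turn to lower bounds. Fix $m\ge1$ and $\delta>0$. A *chain* is a sequence of nonempty closed convex sets $C=K_0\supset K_1\supset\dots\supset K_m$. We say that *chains can be hidden at level $\kappa$* if a mapping $A$ can be assigned to every chain so that:

(H1) $A\in\mathcal P(C,\omega)$;

(H2) $\operatorname{res}(y)=\|Ay\|$ for all $y\in C$;

(H3) if $\operatorname{dist}(x,K_t)\ge\delta$ for some $t\in\{1,\dots,m\}$, then $\|Ax\|\ge\kappa$ and $Ax$ does not depend on $K_{t+1},\dots,K_m$.

Property (H2) holds whenever $Ay$ is a nonnegative combination of vectors $y-u$ with $u\in C$. In that case $\langle Ay,\xi\rangle\ge0$ for every $\xi\in N_C(y)$.

**Lemma 3.1** *If $\omega(t)/\sqrt t$ is nonincreasing, chains can be hidden at level $\omega(\delta)/2$.*

*Proof* Extend the chain to all real $s\le m$ by
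$$K_s=C+|s|\mathbb B\quad(s\le0),\qquad K_{t+\theta}=(1-\theta)K_t+\theta K_{t+1}\quad(0\le\theta\le1).$$
These sets are weakly compact and convex. They decrease with $s$ and vary continuously in the Hausdorff distance. So $d_s(x)=\operatorname{dist}(x,K_s)$ is continuous and nondecreasing in $s$, and it vanishes for very negative $s$.

If $d_m(x)\ge\delta$, let $s(x)$ be the least $s$ with $d_s(x)=\delta$. Otherwise let $s(x)=m$. Define
$$Bx=x-P_{K_{s(x)}}x,\qquad\text{so that}\qquad\|Bx\|=\min\{\delta,d_m(x)\}.$$

Write $y\preceq x$ if $s(y)\le s(x)$ and $\|By\|\ge\|Bx\|$. Any two points are comparable, because $s(y)<s(x)$ forces $\|By\|=\delta$.

If $y\preceq x$, then $x-Bx\in K_{s(y)}$. The projection inequality gives $\langle By,(y-By)-(x-Bx)\rangle\ge0$, and therefore

$$\langle By,y-x\rangle\ge\|By\|^2-\langle By,Bx\rangle\ge\tfrac12\|By-Bx\|^2 . \tag{5}$$

Consequently, for all $x,y$,
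$$\|Bx-By\|\le\min\{\sqrt{2\delta\|x-y\|},\,2\delta\}.$$

Suppose that $\langle Bx,y-x\rangle\ge0$. Since $Bx$ is the gradient of $\frac12d_{s(x)}^2$ at $x$, convexity gives $d_{s(x)}(y)\ge\|Bx\|$. If $\|Bx\|=\delta$, then $s(y)\le s(x)$ and $\|By\|=\delta$. If $\|Bx\|<\delta$, then $s(x)=m$ and $\|By\|\ge\|Bx\|$. In both cases $y\preceq x$, so (5) shows that $B$ is pseudomonotone.

Put $A=\frac{\omega(\delta)}{2\delta}B$. With $h=\|x-y\|$, the assumption on $\omega$ gives
$$\|Ax-Ay\|\le\omega(\delta)\min\{\sqrt{h/\delta},1\}\le\omega(h).$$
Since $A$ vanishes on $K_m$, (H1) holds. For $y\in C$ we have $s(y)>0$, so $y-By\in C$ and (H2) holds. Finally, $d_t(x)\ge\delta$ implies $s(x)\le t$ and $\|Bx\|=\delta$, which is (H3). □

This mapping is in general only $\frac12$-Hölder continuous. To obtain a Lipschitz mapping, we let all sets of the chain act together with exponential weights.

**Lemma 3.2** *For every modulus, chains can be hidden at level $\omega(\eta)/30$, where $\eta=\delta/\ln(8m^2)$.*

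*Proof* We first construct a mapping $B$ in the case $\eta=1$. For $1\le t\le m$ put
$$u_t(x)=x-P_{K_t}x,\qquad d_t=\|u_t\|,\qquad f_t=\cosh d_t .$$
Each $f_t$ is convex and differentiable, with $\nabla f_t=(\sinh d_t/d_t)u_t$. With $h=\|x-y\|$,

$$\|\nabla f_t\|\le f_t,\qquad f_t(x)\ge e^{-h}f_t(y),\qquad\|\nabla f_t(x)-\nabla f_t(y)\|\le h\,(f_t(x)+f_t(y)). \tag{6}$$

The last inequality holds because $u_t$ is nonexpansive and the Hessian of $u\mapsto\cosh\|u\|$ has norm $\cosh\|u\|$.

For $0\le s\le m$ define
$$F_s=\sum_{t=1}^m\theta_t(s)f_t,\qquad\theta_t(s)=\min\{1,\max\{0,s-t+1\}\}.$$
Then $F_s(x)$ is convex in $x$. It is continuous and strictly increasing in $s$, with $F_0=0$.

Put $R=4m^2$. If $F_m(x)\ge R$, let $s(x)$ be the solution of $F_s(x)=R$. Otherwise let $s(x)=m$. Define
$$Bx=R^{-1}(\nabla F_{s(x)})(x),\qquad G(x)=F_{s(x)}(x)=\min\{R,F_m(x)\}.$$
By (6), $\|Bx\|\le1$. Also $B$ vanishes on $K_m$.

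**Claim 1.** *$B$ is pseudomonotone.* Let $\langle Bx,y-x\rangle\ge0$. By convexity, $F_{s(x)}(y)\ge G(x)$. This implies $G(y)\ge G(x)$. It also implies $s(y)\le s(x)$, since either $G(x)=R$ or $s(x)=m$. Using convexity again,
$$R\langle By,y-x\rangle\ge F_{s(y)}(y)-F_{s(y)}(x)\ge G(y)-G(x)\ge0 .$$

**Claim 2.** *$B$ is $3$-Lipschitz.* We may assume that $s(y)\le s(x)$. By (6),
$$\|\nabla F_{s(y)}(x)-\nabla F_{s(y)}(y)\|\le h\,(F_{s(y)}(x)+F_{s(y)}(y))\le2Rh .$$
If $s(y)<s(x)$, then $F_{s(y)}(y)=R$, and (6) also gives
$$\|\nabla F_{s(x)}(x)-\nabla F_{s(y)}(x)\|\le F_{s(x)}(x)-F_{s(y)}(x)\le R-e^{-h}R\le Rh .$$
Adding the two estimates proves the claim.

**Claim 3.** *If $G(x)=R$, then $\|Bx\|\ge1/10$.* All quantities below are evaluated at $x$ and $s=s(x)$. For $t\le j$ we have $P_{K_j}x\in K_t$, and so

$$\langle u_t,u_j\rangle\ge d_t^2\ge0. \tag{7}$$

Let $k=\lceil s\rceil$, and call an index $t\le k$ *large* if $f_t>2m$. For a large index, $\sinh d_t\ge\frac{\sqrt3}2f_t$. The other indices contribute at most $2m^2=R/2$ to $F_s=R$. Hence one of two cases occurs.

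In the first case, $k$ is large and $\theta_kf_k\ge R/4$. Then (7) gives
$$\langle\nabla F_s,u_k/d_k\rangle\ge\theta_k\sinh d_k\ge\sqrt3R/8 .$$

In the second case, the large indices $t<k$ contribute at least $R/4$. Each of them satisfies $\cosh(2d_t)\ge f_t^2>R\ge f_{k-1}$, so $d_t\ge d_{k-1}/2$. By (7),
$$\Big\langle\nabla F_s,\frac{u_{k-1}}{d_{k-1}}\Big\rangle\ge\sum_{t<k\text{ large}}\frac{d_t}{d_{k-1}}\sinh d_t\ge\frac{\sqrt3}{16}R>\frac R{10}.$$
This proves the claim.

If $d_t(x)\ge\ln(8m^2)$, then $f_t(x)\ge R$. So $s(x)\le t$, the value $Bx$ depends only on $K_1,\dots,K_t$, and Claim 3 applies.

For general $\eta$, construct $B$ from the sets $K_t/\eta$ and put $Ax=\frac13\omega(\eta)B(x/\eta)$. Then
$$\|Ax-Ay\|\le\omega(\eta)\min\{h/\eta,1\}\le\omega(h).$$
This gives (H1) and (H3). Property (H2) holds because $Ay$ is a nonnegative combination of the vectors $y-P_{K_t}y$. □

**Theorem 3.2** *Assume that Condition 1 holds. For every modulus $\omega$ and every $n\ge1$,*

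$$\mathcal R_{2n}(C,\omega)\le9\,\omega(\delta_n(C)),\qquad\mathcal R_{n-1}(C,\omega)\ge\frac1{30}\,\omega\Big(\frac{\delta_n(C)}{\ln(8n^2)}\Big).$$

*If $\omega(t)/\sqrt t$ is nonincreasing, then also*

$$\mathcal R_{n-1}(C,\omega)\ge\tfrac12\,\omega(\delta_n(C)).$$

*Proof* For the upper bound, apply Theorem 3.1 with $\lambda_0=\delta/(2\omega(\delta))$ and let $\delta\downarrow\delta_n(C)$.

For the lower bounds we use a resisting oracle in the sense of [16]. We may assume that $\delta_n(C)>0$. Let $0<\delta<\delta_n(C)$ and $m=n$, and suppose that chains can be hidden at level $\kappa$. Take a deterministic method, which we may assume makes exactly $n-1$ evaluations.

When the method asks for $Ax_k$, the opponent in (2) produces $K_k$ with $\operatorname{dist}(x_k,K_k)\ge\delta$. By (H3), all chains that begin with $K_0,\dots,K_k$ give the same value $Ax_k$. We return this value. Finally, we treat the output as $x_n$ and obtain $K_n\ne\emptyset$.

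The mapping assigned to the completed chain lies in $\mathcal P(C,\omega)$ and agrees with all the answers. By (H2) and (H3), $\operatorname{res}(x_n)\ge\kappa$. Now apply Lemmas 3.1 and 3.2, and let $\delta\uparrow\delta_n(C)$. □

**Remark 3.2** (1) The residual bound in Theorem 3.1 uses pseudomonotonicity only through the inequality $\langle Au,u-x^*\rangle\ge0$ on $C$. Thus, within the factors in Theorem 3.2, pseudomonotonicity on all of $H$ is worth no more than the existence of one point with this property.

(2) The mapping in Lemma 3.1 satisfies (1), because $\min\{\delta,d_m\}$ is weakly lower semicontinuous. If $C$ is compact, every continuous mapping satisfies (1). So on compact sets the Lipschitz lower bound holds under all the assumptions that [21] places on $A$.

With tree widths in place of cutting widths, the lower bounds extend to randomized and parallel methods.

**Theorem 3.3** *Assume that Condition 1 holds. Consider a randomized method that makes $n-1$ rounds of $p$ simultaneous evaluations. Let $m=\lceil2n(3+\log_2p)\rceil$ and $0<\delta<\tau_m(C)$. Then there is $A\in\mathcal P(C,\omega)$ for which, with probability at least $1/2$, the output has residual at least $\frac1{30}\omega(\delta/\ln(8m^2))$. If $\omega(t)/\sqrt t$ is nonincreasing, this bound can be replaced by $\frac12\omega(\delta)$.*

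*Proof* Take a $\delta$-tree of depth $m$ and follow a uniformly random branch. This gives a chain $(K_t)$, and Lemma 3.1 or 3.2 gives a mapping $A$. Fix the random seed of the method, and regard the output as round $n$.

Put $T_0=0$. Let $T_k$ be the first $t\in(T_{k-1},m]$ such that all points of round $k$ are at distance at least $\delta$ from $K_t$. If there is no such $t$, put $T_k=m+1$.

Suppose that $T_{k-1}\le m$. By (H3), the points of round $k$ are determined by the first $T_{k-1}$ letters of the branch. Each further letter moves the chain to distance at least $\delta$ from a given point with conditional probability at least $1/2$. Hence
$$\Pr(T_k-T_{k-1}>j)\le p\,2^{-j},\qquad\text{and so}\qquad\mathbb E\,T_n\le n(3+\log_2p).$$
By Markov's inequality, $T_n\le m$ with probability at least $1/2$. On this event, (H2) and (H3) give the residual bound. Averaging over the seed shows that one fixed branch works. □

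We next compare pseudomonotone and monotone problems on the same set. Define $\mathcal M_n(C,L)$ like $\mathcal R_n(C,Lt)$, but with the supremum taken only over monotone $L$-Lipschitz mappings.

**Corollary 3.1** *Under Condition 1, for all $n\ge2$,*
$$\mathcal M_{20n}(C,L)\le c\,\frac{(\ln n)^{3/2}}{\sqrt n}\,\mathcal R_{n-1}(C,Lt).$$

*Proof* By Theorem 3.2, it suffices to reach a residual $cL\delta\sqrt{\ln n/n}$ for each $\delta>\delta_n(C)$.

The first stage follows [9]. Run an $(n,\delta)$-rule, with $y_k$ and $g_k$ defined as in Algorithm 3.1 for $\lambda=1/(2L)$. Put $v_k=g_k/\lambda$, and always pass $a_k=v_k/\|v_k\|$ to the rule (with $a_k=0$ if $v_k=0$). Inequalities (4) now hold for every $k$, so $\langle v_k,x_k-y_k\rangle\ge\|v_k\|^2/(9L)$. Thus every $u\in C$ has an index $k$ with
$$\langle v_k,y_k-u\rangle\le\delta\|v_k\|-\|v_k\|^2/(9L)\le\tfrac94L\delta^2 .$$
By the minimax theorem, there are convex weights $\theta_k$ with $\sum_k\theta_k\langle v_k,y_k-u\rangle\le\frac94L\delta^2$ for all $u\in C$.

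Put $\bar y=\sum_k\theta_ky_k$ and $\mu=L\ln n/n$. Let $z$ solve **(VI)** for the strongly monotone mapping $A'=A+\mu(I-\bar y)$. Then $\mu(\bar y-z)\in Az+N_C(z)$. By (3) and the monotonicity of $A+N_C$,
$$\mu\|\bar y-z\|^2\le\sum_k\theta_k\langle v_k,y_k-z\rangle\le\tfrac94L\delta^2 .$$

In the second stage, apply Tseng's iteration [22] to $A'$, starting from $\bar y$. It maps $x$ to $x-g$, where $y$ and $g$ are formed from $x$ and $A'$ as before, with $\lambda=1/(4L)$. Since $\langle g,y-z\rangle\ge\lambda\mu\|y-z\|^2$,
$$\|x-g-z\|^2\le\|x-z\|^2-2\lambda\mu\|y-z\|^2-\tfrac34\|x-y\|^2\le(1-\lambda\mu)\|x-z\|^2 .$$
After $8n$ steps, $\|x-z\|\le\|\bar y-z\|/n$. The same inequality shows that the next $y$ satisfies $\|x-y\|\le2\|x-z\|$. Its residual for $A$ is therefore at most
$$\|g\|/\lambda+\mu\|y-\bar y\|\le c\mu\|\bar y-z\|\le c\,\delta\sqrt{L\mu}.$$
The two stages use at most $20n$ evaluations. □

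## 4 Illustrations

This section estimates the widths of some feasible sets. It contains no numerical experiments.

The first lemma gives an explicit rule. It is a center of gravity method [16] for the measure that defines the Wills functional. Parallel volumes serve a similar purpose in contextual search [8].

**Lemma 4.1** *Let $K$ be a finite-dimensional compact convex set. If $C\subset K+\sigma\sqrt n\,\mathbb B$ and $W_\sigma(K)\le e^n$, then $\delta_{4n}(C)\le2\sigma$.*

*Proof* For a finite-dimensional subspace $F\supset K$, let $\pi_F$ be the log-concave probability measure on $F$ with density proportional to $\exp(-\operatorname{dist}(x,K)^2/(2\sigma^2))$. Put
$$E_k=\operatorname{span}(K,a_1,\dots,a_{k-1}),\qquad\Omega_k=\{x:\langle a_j,x-x_j\rangle\le0\text{ for }j<k\}.$$
The rule takes $x_k$ to be the barycenter of $\pi_{E_k}$ restricted to $\Omega_k$.

If $F\supset E_k$, then $\pi_F$ is the product of $\pi_{E_k}$ and a centered Gaussian measure. So $x_k$ is also the barycenter of $\pi_F$ restricted to $\Omega_k$. By Lemma 2.2(a), every $\Omega_k$ has positive measure, and the rule is well defined.

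Suppose that some $u\in C$ satisfies $\langle a_k,x_k-u\rangle\ge2\sigma$ for all $k\le4n$. Take $F$ containing $E_{4n+1}$ and $u$. All $a_k$ are nonzero, so Lemma 2.2(a) gives
$$\pi_F(\Omega_{4n+1})\le(1-1/e)^{4n}<e^{-1.8n}.$$

On the other hand, $\Omega_{4n+1}$ contains $u+S$, where
$$S=\{z\in F:|\langle a_k,z\rangle|\le2\sigma\text{ for all }k\le 4n\}.$$
Write $u=u'+b$ with $u'\in K$ and $\|b\|\le\sigma\sqrt n$. Let $\gamma$ be the law of $\sigma Z$ on $F$. We use in turn the bound $\operatorname{dist}(x,K)\le\|x-u'\|$, the symmetry of $S$, and Lemma 2.2(b):
$$\pi_F(u+S)\ge\frac{\gamma(b+S)}{W_\sigma(K)}\ge e^{-n}e^{-\|b\|^2/(2\sigma^2)}\gamma(S)\ge e^{-3n/2}(0.95)^{4n}>e^{-1.8n}.$$
This is a contradiction. □

**Lemma 4.2** *For every $k\ge1$, we have $V_k(C)\le16\,\tau_k(C)$ and $\tau_{2k}(C)\le\sqrt{2/k}\,\varepsilon_k(C)$.*

*Proof* Suppose that $\operatorname{vol}_k(P_EC)\ge(16\delta)^k$, and fix orthonormal coordinates in $E$. For a nonempty closed convex set $K\subset C$ put
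$$\Phi(K)=\max_{I\subset\{1,\dots,k\}}\operatorname{vol}_{|I|}(P_IK)/(4\delta)^{|I|},$$
where $P_I$ is the coordinate projection and $I=\emptyset$ contributes $1$.

If $\Phi(K)>1$, take a maximizing set $I$ and some $i\in I$. Let $t$ be the median of the $i$-th coordinate on $P_IK$. A slab of thickness $\delta$ in this coordinate meets $P_IK$ in volume at most $\delta\operatorname{vol}(P_{I\setminus\{i\}}K)$. By maximality, this is at most $\frac14\operatorname{vol}(P_IK)$. So both $K\cap\{u_i\ge t+\delta\}$ and $K\cap\{u_i\le t-\delta\}$ are nonempty and have $\Phi\ge\Phi(K)/4$. Since $\Phi(C)\ge4^k$, this splitting produces a $\delta$-tree of depth $k$.

For the second inequality, take a $\delta$-tree of depth $2k$ and choose one point in each leaf. If $r>\varepsilon_k(C)$, some ball of radius $r$ contains at least $2^k$ of these points. Choose one of the corresponding words uniformly at random, and let $U$ be its point. Let $q_t$ be the conditional probability that the $t$-th letter is $1$, given the earlier letters.

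The conditional means of $U$ form a martingale and lie in the sets of the tree. Orthogonality of its increments gives $4\delta^2\sum_t\mathbb E\,q_t(1-q_t)\le r^2$. The binary entropy of $q$, in bits, is at most $2\sqrt{q(1-q)}$. By the chain rule for entropy and the Cauchy–Schwarz inequality,
$$k\le2\sum_{t=1}^{2k}\mathbb E\sqrt{q_t(1-q_t)}\le\sqrt{2k}\,r/\delta .\qquad\square$$

**Problem 1** (The Hilbert cube) Let $K$ be the projection of $Q$ onto the first $n$ coordinates, and let $\sigma=4/n$. Then $Q\subset K+n^{-1/2}\mathbb B$. Since $\ln(1+t)\le\sqrt t$,
$$\ln W_\sigma(K)=\sum_{i\le n}\ln\Big(1+\frac{2}{i\sigma\sqrt{2\pi}}\Big)\le\sum_{i\le n}\frac12\sqrt{\frac ni}\le n .$$
Lemma 4.1 gives $\delta_{4n}(Q)\le8/n$. Fixing $u_k=\pm1/n$ for $k=1,\dots,n$ gives $\tau_n(Q)\ge1/n$. Hence both widths are of order $1/n$.

By Theorem 3.2, $\mathcal R_n(Q,Lt^\nu)$ is of exact order $Ln^{-\nu}$ for $0<\nu\le1/2$. In the Lipschitz case,
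$$\mathcal R_{8n}(Q,Lt)\le\frac{72L}n,\qquad\mathcal R_{n-1}(Q,Lt)\ge\frac L{30\,n\ln(8n^2)} .$$
The exponent is twice that of the usual extragradient bound. By Theorem 3.3, randomization does not improve it, and neither do polynomially many parallel evaluations per round.

**Problem 2** (Sets with polynomial entropy) The constants in the next result may depend on $C$ and $\alpha$.

**Proposition 4.1** (a) *If $\varepsilon_n(C)=O(n^{-\alpha})$ with $\alpha>0$ and $\alpha\ne1/2$, then $\delta_n(C)=O(n^{-\alpha-1/2})$.*

(b) *If $\tau_n(C)=O(n^{-\alpha-1/2})$ with $\alpha>1/2$, then $\varepsilon_n(C)=O((\ln^2n/n)^\alpha)$.*

*Proof* (a) We have $\ln\mathcal N(C,t)=O(t^{-1/\alpha})$. Put $r=n^{-\alpha}$ and $\sigma=r/\sqrt n$. Let $S$ be a maximal $r$-separated subset of $C$, and let $K$ be its convex hull. Then $\ln|S|=O(n)$ and $C\subset K+\sigma\sqrt n\,\mathbb B$.

If $\alpha<1/2$, Lemma 2.2(d) gives
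$$w(K)=w(S)=O\Big(r\sqrt n+\int_r^\infty t^{-1/(2\alpha)}dt\Big)=O(r\sqrt n).$$
If $\alpha>1/2$, cover $K$ by $e^{O(n)}$ balls of radius $r$, as in [15]. The intersection of $K$ with each ball has Gaussian width
$$O\Big(\int_0^{2r}t^{-1/(2\alpha)}dt\Big)=O(r\sqrt n).$$
In both cases Lemma 2.2(c) and subadditivity give $\ln W_\sigma(K)=O(n)$. Now apply Lemma 4.1 with $n$ replaced by a constant multiple of $n$.

(b) By Lemmas 4.2 and 2.2(f), $V_k(C-C)=O(k^{-\alpha-1/2})$. Let $S\subset C$ be a finite $r/2$-separated set of diameter at most $2r$, and let $T$ be the convex hull of $S-S$. Then $V_k(T)=O(\min\{rk^{-1/2},k^{-\alpha-1/2}\})$.

Apply Lemma 2.2(e) in the span of $T$, splitting the sum at $k=r^{-1/\alpha}$. This gives
$$w(S)\le w(T)=O\big(r^{1-1/(2\alpha)}\ln(2+1/r)\big).$$
By Lemma 2.2(d), $\ln|S|=O(r^{-1/\alpha}\ln^2(2+1/r))$. Therefore
$$\ln\mathcal N(C,r/2)\le\ln\mathcal N(C,r)+O\big(r^{-1/\alpha}\ln^2(2+1/r)\big).$$
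Summing over dyadic radii, starting from $\operatorname{diam}(C)$, proves (b). □

Combining Proposition 4.1 with Theorem 3.2 and the inequality $\tau_n\le\delta_n$, we obtain the following.

**Corollary 4.1** *Assume that Condition 1 holds, and let $\beta>1$. Then $\mathcal R_n(C,Lt)\le n^{-\beta+o(1)}$ if and only if $\varepsilon_n(C)\le n^{1/2-\beta+o(1)}$.*

**Problem 3** (The cutting widths cannot be replaced) The preceding examples might suggest that $\delta_n$ is always comparable to $\tau_n$ or to $\varepsilon_n/\sqrt n$. This is false.

**Proposition 4.2** *There is no integer $M$ such that $\delta_{Mk}(C)\le M\tau_k(C)$ for all Euclidean polytopes $C$ and all $k$. The same is true with $\varepsilon_k(C)/\sqrt k$ in place of $\tau_k(C)$.*

*Proof* Fix $J\ge1$ and put $m=2^J$. Build a rooted tree in consecutive stages $j=J,J-1,\dots,1$. Stage $j$ adds $m/2^j$ levels. At each of these levels, every current leaf receives $2^j$ children $v$, each of weight $b_v=2^j$. Thus the weights along a path sum to $m$ within each stage.

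Let $(e_v)$ be orthonormal vectors indexed by the non-root vertices. Let $C$ be the convex hull of the vectors $\sum_{v\in P}b_ve_v$, where $P$ runs over the paths from the root to a leaf.

**Claim 1.** $\delta_{Jm/2}(C)\ge1/\sqrt2$. The opponent keeps a set $S$ of siblings, starting with the children of the root. Given $x$, it chooses $v\in S$ with the largest $\langle x,e_v\rangle$ and answers
$$a=\frac1{\sqrt2}\Big(e_v-\frac1{|S|-1}\sum_{v'\in S\setminus\{v\}}e_{v'}\Big)\in\mathbb B .$$
Then $\langle a,x\rangle\ge0$. Every path vector $u$ passing through $S\setminus\{v\}$ has $\langle a,u\rangle\le-1/\sqrt2$.

The opponent deletes $v$ from $S$. When only one vertex remains, it continues with the children of that vertex. The game lasts $\sum_j(m/2^j)(2^j-1)\ge Jm/2$ rounds, and one path survives all of them.

**Claim 2.** *For $k=\lceil12mJ^{3/4}\rceil$, we have $\varepsilon_k(C)/\sqrt k\le J^{-1/4}/\sqrt3$.* A point $z\in C$ has coordinates $z_v=b_v\mu_v$, where $\mu_v$ is the probability that some random path $P$ passes through $v$. Along any path $z_v$ is nonincreasing, and it is at least halved on entering a new stage.

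Put $\theta=J^{1/4}$, and call $v$ *heavy* if $z_v>\theta$. Summing geometric series over the stages gives
$$\#\{v\text{ heavy}\}=\mathbb E\sum_{v\in P\text{ heavy}}\frac{b_v}{z_v}\le\frac{2m}\theta,\qquad\sum_{v\text{ not heavy}}z_v^2=\mathbb E\sum_{v\in P\text{ not heavy}}b_vz_v\le2m\theta .$$
Round the heavy coordinates down to integers and set the others to zero. This moves $z$ by at most $2\sqrt{m\theta}$.

The parent of a heavy vertex is heavy or is the root. So the rounded vector is described by a list of $\lfloor2m/\theta\rfloor$ entries. Each entry is blank, or records the position of the parent in the list, the number of the child, and an integer in $[0,m]$. There are at most $8m^3$ possibilities for an entry, and hence at most $2^{12Jm/\theta}\le2^k$ rounded vectors. This proves the claim.

By Lemma 4.2, $\tau_{2k}(C)\le J^{-1/4}$. As $J\to\infty$, we have $k/(Jm)\to0$. So for any fixed $M$, Claim 1 gives $\delta_{2Mk}(C)\ge1/\sqrt2$ for large $J$, while $\tau_{2k}(C)$ and $\varepsilon_k(C)/\sqrt k$ tend to zero. □

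By Theorem 3.2, the deterministic complexity for $\omega(t)=\sqrt t$ is therefore not determined up to constants by the sequential fat-shattering dimension, nor by $\varepsilon_n/\sqrt n$.

## 5 Conclusions

On every bounded closed convex set, the cutting widths determine the deterministic oracle complexity of pseudomonotone variational inequalities. Up to a factor two in the number of evaluations, the description is exact within absolute constants when $\omega(t)/\sqrt t$ is nonincreasing. For the other moduli it is exact within one logarithmic factor. The upper bound is attained with one projection per iteration, and the outputs converge strongly to the minimum-norm solution under (1).

Three questions remain open. We do not know whether the logarithm in the Lipschitz lower bound can be removed for every set. We have not determined the randomized complexity on sets for which $\tau_n$ and $\delta_n$ differ. Finally, our results count evaluations only, and they do not say for which sets a near-optimal rule can be computed cheaply.
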